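# On the Variance of Adaptive Gradients under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent Gaussian gradients and simple averaging, the update of an adaptive gradient method has variance one at every step. We ask what remains of this when the gradient $g$ keeps a fixed distribution but may depend on its past. For every distribution, step and decay rate, we determine, up to universal constants, the largest second moment of the update over all stationary gradient sequences. It is bounded uniformly in the step and the decay rate if and only if $\mathbb E g^2<\infty$ and $\mathbb E\log|g|>-\infty$. The best bound is then $\log\mathbb Eg^2-\mathbb E\log g^2$, up to an additive constant. For gradients driven by a reversible Markov chain with relaxation time $\tau$, the worst case at step $t$ under simple averaging has order $\sqrt{\min(t,\tau)}$.

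## 1 Introduction

Adam [1] divides the gradient by its running root mean square, and it often needs a warmup of the learning rate. Liu et al. [2] attributed this to a divergent variance in the first steps. Zhang and Ziyin [3] showed that the dependence between numerator and denominator removes the divergence. For i.i.d. centered Gaussian gradients and simple averaging, they found that the update has variance exactly $1$, and that the variance of its magnitude increases to a finite limit. They also simulated gradient distributions that are skewed, heavy-tailed or changing in time.

This work holds the distribution fixed and varies only the dependence between steps. How large can dependence alone make the variance? Our contributions are the following. (1) We prove that replacing exponential by simple averaging, used as an approximation in [2, 3], costs an explicit factor and an additive error of at most $1.6$ for every stationary sequence (*Section 3*). (2) We give a single integral that determines the worst case for every gradient distribution and step. We deduce a necessary and sufficient condition for bounded variance (*Section 4*). (3) We find that no stationary dependence makes Gaussian gradients diverge, while Cauchy and sparse gradients can diverge logarithmically, and we compute the leading constants (*Section 5*). (4) We prove a square-root law for reversible Markov chains, and we show that momentum does not remove the divergence (*Section 6*).

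## 2 Related works

**The update of Adam.** For one coordinate, the bias-corrected update at step $t$ is, up to sign,
$$
\Delta_t=\frac{\sum_{k=0}^{t-1}w_kg_{t-k}}{\big(W_t^{-1}\sum_{k=0}^{t-1}\beta^kg_{t-k}^2\big)^{1/2}+\epsilon},\qquad W_t=\sum_{k=0}^{t-1}\beta^k,\qquad w_k=\frac{(1-\mu)\mu^k}{1-\mu^t}.
$$
We allow $0<\beta\le1$, where $\beta=1$ is simple averaging. As in [3], we take $\mu=\epsilon=0$ unless stated otherwise. We set $0/0=0$.

Molybog et al. [4] connect time-correlated gradients with bimodal updates and loss spikes, using a model in which the gradient is a constant plus independent signs. For arbitrary gradients, the standard tool is a logarithmic bound on the sum of squared updates over steps [5]. Under stationarity it can be adapted to give the sufficiency half of Corollary 1. Our results add the sharp leading term, the matching lower bounds and the divergent cases.

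**Cyclic sums and records.** For periodic gradients, $\mathbb E\Delta_t^2$ is a cyclic sum close to those of Shapiro and Diananda; see [6]. That literature optimizes over all positive entries, whereas here the values are prescribed and only their arrangement is free. In Section 6 the quantity becomes the probability that a stationary sequence peaks at the end of an interval. Samorodnitsky and Shen [7] give sharp bounds on the density of the location of the maximum, including for time-reversible processes, but these bounds blow up at the endpoints. We know of no earlier version of Theorems 1–3.

## 3 Notation and Preliminaries

Let $(g_n)_{n\in\mathbb Z}$ be strictly stationary with marginal law $\nu\ne\delta_0$. Write $Y_n=g_n^2$, $Y=Y_0$, and
$$
F(y)=\mathbb P(Y\le y),\qquad M(x)=\mathbb E[Y;\,Y\le x],\qquad S_n=Y_{n-t+1}+\dots+Y_n .
$$
The indices in $S_n$ form the *window* ending at $n$. Put $V_t(\beta)=\mathbb E\Delta_t^2$, and let $V_t^*(\beta)$ be its supremum over all stationary sequences with marginal $\nu$. We omit $\beta$ when it equals $1$. By stationarity and Fubini's theorem,
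$$
V_t=t\,\mathbb E\frac{Y_0}{S_0}=t\int_0^\infty\mathbb E[Y_0;\,S_0\le x]\,\frac{dx}{x^2}.\tag{1}
$$

For i.i.d. gradients, exchangeability gives $V_t=\mathbb P(S_0>0)\le1$. Any excess over $1$ is therefore caused by dependence.

Working with second moments loses little. If $\nu$ is symmetric, multiplying the gradients by independent fair signs centers the update and preserves $V_t(\beta)$. For general $\nu$, take a sequence with second moment $V$. Toss a fair coin, and use either that sequence or the constant sequence $g_n\equiv g_0$, for which $|\Delta_t|\le1$. The mixture is stationary with marginal $\nu$, and
$$
\operatorname{Var}\Delta_t\ge\operatorname{Var}|\Delta_t|\ge\frac V2-\frac{(\sqrt V+1)^2}4\ge\frac V8-1.\tag{2}
$$

### 3.1 Reduction to Simple Averaging

Set $\lambda=\log(1/\beta)$ and $\kappa_t=W_t/t$. The factor $\kappa_t$ is close to $1$ for $t\ll1/(1-\beta)$ and decays like $1/((1-\beta)t)$ afterwards.

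**Proposition 1.** *For every stationary sequence, every $t$ and every $\beta\in(0,1]$,*
$$
0\le V_t(\beta)-\kappa_tV_t\le\min\{\lambda W_t,\ 1.6\}.
$$

*Proof.* For $0\le k<t$ let $p_{n,k}=\beta^kY_{n-k}/\sum_{j<t}\beta^jY_{n-j}$. Write $p_n=p_{n,0}$, and let $A_n=\sum_kk\,p_{n,k}$ be the mean age of the window. Then $V_t(\beta)=W_t\,\mathbb Ep_0$ and $\partial_\lambda p_n=p_nA_n\ge0$.

Moving the window from $n-1$ to $n$ first deletes the oldest term, which cannot raise the mean age. It then adds $1$ to each remaining age and inserts a term of age $0$ and weight $p_n$. Hence
$$
A_n\le(1-p_n)(A_{n-1}+1).
$$
This also holds when all the remaining terms vanish, since then $A_n=0$. Multiplying by $1+p_n$ gives $A_n+p_nA_n\le A_{n-1}+1$. Since $A_n$ is bounded and stationary, $\mathbb E[p_0A_0]\le1$.

Integrating in $\lambda$, we see that $\mathbb Ep_0$ exceeds its value $V_t/t$ at $\lambda=0$ by an amount in $[0,\min(\lambda,1)]$. Finally, $W_t\min(\lambda,1)\le(1-e^{-1})^{-1}<1.6$. $\square$

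By Poincaré recurrence, $\sum_{k\ge0}Y_{-k}=\infty$ almost surely on $\{Y_0>0\}$, so $V_t/t\to0$. For fixed $\beta<1$, every stationary sequence thus has $\limsup_tV_t(\beta)\le\lambda/(1-\beta)$, which is about $1.0005$ at $\beta=0.999$. For a given sequence, a large variance can only be a transient of early training.

## 4 Dependent Gradients with a Given Distribution

We will show that the worst case is governed by
$$
L_t=\int_0^\infty\min\Big\{F(y),\ \frac{M(ty)}y\Big\}\frac{dy}y,\qquad L=\log\mathbb EY-\mathbb E\log Y\in[0,\infty],
$$
with $L=\infty$ when $\mathbb EY=\infty$. Both are unchanged by rescaling the gradient. The function $L_t$ is defined for real $t>0$ and is nondecreasing. Throughout this section, $0<\delta<1$.

### 4.1 The Worst Case at a Given Step

We first bound $V_t$ from above. Fix $x>0$ and consider the indices $n\in\{1,\dots,N\}$ with $S_n\le x$. Select the window ending at the largest of them, discard the indices it covers, and repeat. This gives $J$ disjoint windows covering all such indices, so
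$$
\sum_{n=1}^NY_n\mathbf 1\{S_n\le x\}\le Jx .
$$
Each selected window has at least $(1-\delta)t$ entries that are at most $x/(\delta t)$. Therefore $(1-\delta)t\,\mathbb EJ\le(N+t)F(x/(\delta t))$. Letting $N\to\infty$,
$$
\mathbb E[Y_0;\,S_0\le x]\le\frac{x\,F(x/(\delta t))}{(1-\delta)t}.
$$
The left side is also at most $M(x)$, because $Y_0\le S_0$. By (1),
$$
V_t^*\le\int_0^\infty\min\Big\{\frac{F(x/(\delta t))}{1-\delta},\ \frac{tM(x)}x\Big\}\frac{dx}x.\tag{3}
$$

For the lower bound we need one sequence that nearly attains these estimates at all levels $x$ at once. We build it with the list-scheduling rule of Graham [8].

Draw $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_m$ independently from $\nu$, where $m=\lfloor\delta nt\rfloor$. Start $n$ lists, the $i$-th consisting of $t$ copies of $\xi_i$. The *height* of a list is the sum of the squares of its entries. Take the $\zeta_j$ in increasing order of $\zeta_j^2$, and append each to a list of least current height. Then concatenate the lists, repeat the result periodically, and apply an independent uniform shift.

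This sequence is stationary with marginal $\nu$. The window ending at an appended entry lies inside its list. Its sum is thus at most the height of that list just after the entry was appended.

Fix $x$, and call $\zeta_j$ *small* if $\zeta_j^2\le\delta x$. Small entries are appended first. If one is appended while the least height is at most $x$, its window sum is at most $(1+\delta)x$. Either this holds for every small entry, or the entries for which it holds raise every height above $x$. So the appended entries with window sum at most $(1+\delta)x$ have squares totalling at least
$$
\min\Big\{\sum_j\zeta_j^2\mathbf 1\{\zeta_j^2\le\delta x\},\ \sum_i(x-t\xi_i^2)^+\Big\}.
$$
Divide by the period $nt+m$. The law of large numbers for bounded variables gives
$$
\liminf_{n\to\infty}\mathbb E[Y_0;\,S_0\le(1+\delta)x]\ge\frac{\min\{\delta M(\delta x),\ \mathbb E(x/t-Y)^+\}}{1+\delta}.
$$
We have $\mathbb E(x/t-Y)^+\ge(1-\delta)(x/t)F(\delta x/t)$. Insert this in (1), apply Fatou's lemma, and rename $\delta x$ as $x$:
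$$
V_t^*\ge\frac1{(1+\delta)^2}\int_0^\infty\min\Big\{(1-\delta)F(x/t),\ \frac{\delta^2tM(x)}x\Big\}\frac{dx}x.\tag{4}
$$

Take $\delta=1/2$. Substituting $x=ty/2$ in (3) and $x=ty$ in (4) gives $L_t/9\le V_t^*\le2L_t$.

Small $\delta$ gives the leading constant. Define
$$
\Lambda(a,b)=\int_0^\infty\min\Big\{F(x/b),\ \frac{aM(x)}x\Big\}\frac{dx}x\le a,
$$
so that $L_t=\Lambda(t,t)$. For $b<b'$,
$$
0\le\Lambda(a,b)-\Lambda(a,b')\le\int_0^\infty\mathbb P(bY\le x<b'Y)\frac{dx}x\le\log\frac{b'}b .
$$
Applying this to $\Lambda(t,\delta t)$ in (3) and to $\Lambda(\delta^2t,t)$ in (4) yields
$$
\frac{1-\delta}{(1+\delta)^2}\Big(L_{\delta^2t}-2\log\frac1\delta\Big)\le V_t^*\le\frac{L_t+\log(1/\delta)}{1-\delta}.
$$
If $L_{2t}/L_t\to1$, monotonicity gives $L_{\delta^2t}/L_t\to1$. If also $L_t\to\infty$, we divide by $L_t$ and let $t\to\infty$, then $\delta\to0$. We have proved the first main result.

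**Theorem 1.** *For every gradient law $\nu$ and every $t\ge1$,*
$$
\tfrac19L_t\le V_t^*\le2L_t .
$$
*If $L_t\to\infty$ and $L_{2t}/L_t\to1$, then $V_t^*/L_t\to1$.*

### 4.2 The Worst Case over All Steps

Over all steps, the multiplicative constants can be replaced by additive ones. For the upper bound assume $L<\infty$, so that $Y>0$ almost surely, and rescale so that $\mathbb EY=1$.

Partition $\{1,\dots,N\}$ as follows. At stage $j$, choose a remaining index $n_j$ with the smallest window sum $a_j=S_{n_j}$. Remove the group $G_j$ of remaining indices at distance less than $t$ from $n_j$. The chosen indices are at least $t$ apart. Hence the intervals $I_j=(n_j-t,n_j]$ are pairwise disjoint, and so are the intervals $I_j'=(n_j,n_j+t]$. Let $b_j=\sum_{n\in I_j'}Y_n$.

On $G_j$ we have $S_n\ge a_j$, so $G_j\cap I_j$ contributes at most $1$ to $\sum Y_n/S_n$. On $G_j\cap I_j'$ we also have $S_n\ge Y_{n_j+1}+\dots+Y_n$, so this part contributes at most
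$$
\int_0^{b_j}\frac{dx}{\max(a_j,x)}\le\frac{b_j}t+\int_0^\infty\Big(\frac1{\max(a_j,x)}-\frac1t\Big)^+dx=\frac{b_j}t+\log^+\frac t{a_j}.
$$
Since $y\mapsto\log^+(1/y)$ is convex,
$$
t\sum_{n\in G_j}\frac{Y_n}{S_n}\le\sum_{n\in I_j}\Big(1+\log^+\frac1{Y_n}\Big)+\sum_{n\in I_j'}Y_n .
$$
All these intervals lie in $[1-t,N+t]$. Sum over $j$, take expectations, divide by $N$ and let $N\to\infty$. Using $\log^+y\le y/e$, we get
$$
V_t\le2+\mathbb E\log^+(1/Y)=2+L+\mathbb E\log^+Y\le L+2+1/e .
$$

For the lower bound, take $c=\mathbb EY/2$ if $\mathbb EY<\infty$, and otherwise any $c>0$ with $F(c)>0$. Let $p=F(c)<1$. If $p=0$, then $L\le\log2$ and the bound we want is trivial. So assume $p>0$.

Draw $\xi$ from $\nu$ conditioned on $g^2\le c$, and $\zeta_1,\dots,\zeta_m$ from $\nu$ conditioned on $g^2>c$, all independently. Let $h$ be the step function of period $1/p$ that equals $\xi$ on $[0,1)$ and equals $\zeta_1,\dots,\zeta_m$ on $m$ equal pieces of $[1,1/p)$. Let $U$ be independent and uniform on $[0,1/p)$. The sequence
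$$
g_n=h(U-1+n/t)\tag{5}
$$
is stationary with marginal $\nu$. If $U>1$ is not a jump of $h$, then as $t\to\infty$,
$$
\Delta_t^2\to\frac{h(U)^2}{\int_{U-1}^Uh^2}\ge\frac{h(U)^2}{\int_0^Uh^2}.
$$
Fatou's lemma and integration in $U$ give
$$
\liminf_{t\to\infty}V_t^*\ge p\,\mathbb E\log\Big(1+\frac{1-p}{p\,\xi^2}\cdot\frac1m\sum_{j=1}^m\zeta_j^2\Big),
$$
where the logarithm is $+\infty$ if $\xi=0$. Let $m\to\infty$. By the strong law and Fatou's lemma,
$$
\liminf_{t\to\infty}V_t^*\ge\mathbb E\Big[\log\Big(1+\frac{B}{pY}\Big);\,Y\le c\Big],\qquad B=\mathbb E[Y;\,Y>c].
$$
This is infinite when $\mathbb EY=\infty$. Otherwise $B\ge c$, so it is at least $\mathbb E\log^+(c/Y)\ge L-\log2$. This proves the second main result.

**Theorem 2.** *For every gradient law $\nu$,*
$$
L-0.7\le\liminf_{t\to\infty}V_t^*\le\sup_tV_t^*\le L+2.4 .
$$

Two corollaries state the consequences for Adam.

**Corollary 1.** *If $\mathbb Eg^2<\infty$ and $\mathbb E\log|g|>-\infty$, then $\mathbb E\Delta_t^2\le L+4$ for all $t$, all $\beta$ and all stationary sequences with marginal $\nu$. Otherwise, there is a single such sequence for which both $\operatorname{Var}\Delta_t$ and $\operatorname{Var}|\Delta_t|$ are unbounded in $t$ under simple averaging.*

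**Corollary 2.** *For all $\nu$, $t$ and $\beta$,*
$$
\tfrac19\kappa_tL_t\le V_t^*(\beta)\le2\kappa_tL_t+1.6 .
$$

*Proof of the corollaries.* The inequalities combine Proposition 1 with Theorems 1 and 2. If $L=\infty$, choose steps $t_j$ and sequences with $V_{t_j}\ge4^j$, for $j\ge1$. Their mixture with weights $2^{-j}$ has $V_{t_j}\ge2^j$ for every $j$. Now apply (2). $\square$

## 5 Examples

### 5.1 Gaussian Gradients

For $\nu=\mathcal N(0,\sigma^2)$ we have $L=\gamma+\log2\approx1.27$, where $\gamma$ is Euler's constant. Thus $V_t<3.7$ for every stationary sequence with this marginal, jointly Gaussian or not. The boundedness found in [3] holds without independence.

The exact value $1$ does not. Let $\xi,\eta$ be independent standard normals, so that $\mathbb E[\xi^2/(\xi^2+c\eta^2)]=1/(1+\sqrt c)$. The stationary sequence $g_n=\xi\cos(\pi n/4)+\eta\sin(\pi n/4)$ has $Y_{-1}+Y_0+Y_1=2\xi^2+\eta^2$. The expected share of the middle term is $1-1/\sqrt2$, so $V_3=3/\sqrt8>1$.

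Stationarity cannot be weakened to equality of the marginals. Taking $g_1=\dots=g_{t-1}=\eta$ and $g_t=\xi$ gives $\mathbb E\Delta_t^2=t/(1+\sqrt{t-1})$.

### 5.2 Heavy-Tailed and Sparse Gradients

Suppose $\nu$ has a bounded density and $\mathbb P(|g|>u)\sim cu^{-\alpha}$ with $0<\alpha<2$. Then $\int_0^1F(y)\,dy/y$ and $\int_1^\infty(1-F(y))\,dy/y$ are finite. For large $t$ and $y\ge1$ we have $M(ty)/y\asymp(t^{2/\alpha-1}/y)^{\alpha/2}$. Hence $L_t=(2/\alpha-1)\log t+O(1)$, and Theorem 1 gives
$$
V_t^*\sim(2/\alpha-1)\log t .
$$
For the Cauchy gradients simulated in [3], this is $\log t$.

Suppose instead that $g=0$ with probability $p\in(0,1)$ and that $g$ is standard normal otherwise. Then $F(y)=p+O(\sqrt y)$ and $M(ty)/y\asymp\min\{(t^3y)^{1/2},1/y\}$. Hence $L_t=3p\log t+O(1)$, and
$$
V_t^*\sim3p\log t .
$$

Whenever $V_t^*\sim C\log t$, Proposition 1 gives
$$
\sup_tV_t^*(\beta)\sim C\log\frac1{1-\beta}\qquad(\beta\to1).
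$$
Indeed, with $H=1/(1-\beta)$, we have $\kappa_t\le\min(1,H/t)$ for all $t$, and $\kappa_t\to1$ at $t=\lceil H/\log H\rceil$.

Logarithmic growth needs no adversarial ordering. Fix $t\ge2$, and let $|g_n|\in\{0,1\}$ be a stationary chain that switches state with probability $1/t$. Counting only the windows with exactly one switch, from $0$ to $1$,
$$
V_t\ge\frac12\Big(1-\frac1t\Big)^{t-2}\sum_{k=1}^{t-1}\frac1k\ge\frac{\log t}{2e}.
$$

## 6 What else limits the variance?

### 6.1 What if the gradient comes from a reversible chain?

We now leave the marginal free and restrict the dynamics. Let $g_n=f(X_n)$, where $X$ is a stationary reversible Markov chain. We say that its relaxation time is at most $\tau\in[1,\infty]$ if its transition operator $K$ has norm at most $1-1/\tau$ on mean-zero functions in $L^2$. The value $\tau=\infty$ is no restriction.

**Theorem 3.** *Over all such chains and all measurable $f$,*
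$$
\sqrt{\frac{\min(t,\tau)}{4\pi}}\le\sup V_t\le\sqrt{\min(t,8\tau)}.
$$
*For $\tau=\infty$ we have $\sup V_t\ge\sqrt{t/\pi}$, and for every $s\in(0,1)$,*
$$
\sup\ \sum_{t\ge1}s^{t-1}\frac{V_t}t=\frac1{\sqrt{1-s}}.\tag{6}
$$

We use the theorem of Sparre Andersen [9]: for a walk with i.i.d. symmetric atomless increments, the first $n$ partial sums are all negative with probability $u_n=\binom{2n}n4^{-n}$. Recall that $u_{n-1}\ge(\pi n)^{-1/2}$ and $\sum_{n\ge0}u_ns^n=(1-s)^{-1/2}$. Our upper bound adapts the classical splitting of a walk at its maximum.

*Proof.* **Upper bounds.** Adjoin to $X_n$ i.i.d. standard exponential variables $\eta_n$. The enlarged chain is reversible with relaxation time at most $\tau$, and we keep the names $X$ and $K$ for it. Put $Z_n=Y_n/\eta_n$. Given $Y_1,\dots,Y_t$, not all zero, the maximum of $Z_1,\dots,Z_t$ is almost surely unique, and it occurs at $k$ with probability $Y_k/S_t$. Define
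$$
Q_k=\mathbb P\big(Z_0>\max(0,Z_1,\dots,Z_k)\mid X_0\big),\qquad Q=Q_{t-1}.
$$
Given the present state, the reversed past and the future are independent and have the same law. Thus $V_t=t\,\mathbb EQ$, and a strict positive maximum occurs at position $k+1$ with probability $\mathbb E[Q_kQ_{t-1-k}]$. Since $Q_k$ decreases in $k$,
$$
t\,\mathbb EQ^2\le\sum_{k=0}^{t-1}\mathbb E[Q_kQ_{t-1-k}]\le1.\tag{7}
$$
Cauchy–Schwarz gives $V_t\le\sqrt t$. Multiplying the second inequality in (7) by $s^{t-1}$ and summing gives $\mathbb E(\sum_ks^kQ_k)^2\le1/(1-s)$. Cauchy–Schwarz then gives the upper bound in (6).

Now let $\tau<\infty$ and $t\ge2$. Put $q(z)=\mathbb P(Z_0>z)$ and $R_n=q(Z_n)$. Since $Z_0$ has no positive atoms, the law of $R_0$ on $\{Z_0>0\}$ is Lebesgue measure on $[0,q(0)]$. For $r\in[0,1]$, the set of states $D=\{R_0\ge r\}$ therefore has probability at most $1-r$.

We apply the standard confinement estimate for chains with a spectral gap. For $\phi$ supported on $D$,
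$$
|\langle\phi,K\phi\rangle|\le(1-1/\tau)\|\phi\|^2+(\mathbb E\phi)^2/\tau\le(1-r/\tau)\|\phi\|^2 .
$$
The self-adjoint operator $\mathbf 1_DK\mathbf 1_D$ thus has norm at most $1-r/\tau$. So $X_1,\dots,X_t$ all lie in $D$ with probability at most $e^{-2ar}$, where $a=(t-1)/(2\tau)$.

If the state at the maximum lies in $D$, then all $t$ states do. The argument for (7) therefore gives $t\,\mathbb E[Q^2;R_0\ge r]\le e^{-2ar}$, and hence
$$
t\,\mathbb E[Q^2e^{aR_0}]\le1+\int_0^\infty ae^{-ar}dr=2 .
$$
By Cauchy–Schwarz,
$$
V_t^2\le t^2\,\mathbb E[Q^2e^{aR_0}]\ \mathbb E[e^{-aR_0};Z_0>0]\le\frac{2t}a\le8\tau .
$$

**Lower bounds.** Let $X$ move on the circle $[0,N)$, starting from the uniform law. With probability $1/\tau$ it jumps to a uniform point, and otherwise it takes a uniform step in $[-1,1]$. This chain is reversible with relaxation time at most $\tau$. Set $g_n=e^{cX_n}$. As $c\to\infty$, $V_t/t$ tends to the probability that $X_t$ is the largest of $X_1,\dots,X_t$.

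The jumps cut $\{1,\dots,t\}$ into $J$ segments, the last of length $\ell$. Given the jump times, the segments start at independent uniform points. With probability tending to $1$ as $N\to\infty$, these points are more than $2t$ from each other and from the ends of $[0,N)$. On that event, $X_t$ is the largest exactly when the last segment starts highest and peaks at its own end. The limiting probability is therefore $\mathbb E[u_{\ell-1}/J]$.

For $\tau=\infty$ this equals $u_{t-1}$ for every $t$. This proves $\sup V_t\ge\sqrt{t/\pi}$ and, by dominated convergence, equality in (6).

In general, put $m=\min(t,\tau)$. Then $\mathbb E\ell\le m$ and $\mathbb EJ=1+(t-1)/\tau\le2t/m$. The function $\ell^{-1/2}J^{-1}$ is jointly convex, so Jensen's inequality gives
$$
t\,\mathbb E\frac{u_{\ell-1}}J\ge\frac{t}{\sqrt{\pi m}\,(2t/m)}=\sqrt{\frac m{4\pi}}.\qquad\square
$$

Reversibility is essential. With deterministic steps of $+1$ and no jumps, the same construction makes $V_t$ approach its trivial maximum $t$. By Proposition 1, the worst peak of Adam over reversible chains has order $\sqrt{\min\{\tau,1/(1-\beta)\}}$.

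### 6.2 Does momentum help?

**Proposition 2.** *Fix $\nu$ and $\mu\in[0,1)$. Let $t\to\infty$ and $\beta\to1$ with $t\lambda\to s\in[0,\infty)$. Put $\kappa=(1-e^{-s})/s$, read as $1$ at $s=0$. Every limit point of the worst case of $\mathbb E\Delta_t^2$, over stationary sequences with marginal $\nu$, lies in*
$$
[\,\kappa(L-0.7),\ \kappa(L+2.4)+1\,].
$$

*Proof.* Note that $\kappa_t\to\kappa$. For the sequence (5), the numerator of $\Delta_t$ tends to $h(U)$ almost surely, because $h$ is a bounded step function. The squared denominator is at most $S_t/W_t$. The lower bound of Section 4.2 thus holds with the extra factor $\kappa$.

For the upper bound assume $L<\infty$. The squared numerator is at most $\sum_kw_kY_{t-k}$. In the $k$-th term, drop the $k$ newest gradients from the denominator. Proposition 1 and Theorem 2, applied at step $t-k$, give
$$
\mathbb E\Delta_t^2\le\sum_{k<t}w_k\beta^{-k}\Big(\kappa_t(L+2.4)\frac t{t-k}+\lambda W_t\Big).
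$$
Here $w_k\le\mu^k$, $t/(t-k)\le k+1$ and $\lambda W_t\to1-e^{-s}$. Dominated convergence finishes the proof. $\square$

### 6.3 Do mixing, zero autocorrelation or $\epsilon$ help?

Mixing without a prescribed rate does not lower $V_t^*(\beta)$. Restart any stationary sequence from an independent copy with probability $\rho$ at each step. The result is exponentially mixing, has the same marginal, and keeps at least a fraction $(1-\rho)^{t-1}$ of the second moment. Now let $\rho\to0$.

For symmetric $\nu$ with a finite mean, independent signs turn the gradients into martingale differences without changing $V_t(\beta)$. The effect comes from dependence between magnitudes, so the autocorrelation of the gradient need not reveal it.

A positive $\epsilon$ does help. With $\mu=0$, the square $\Delta_t^2$ is then at most the value obtained with no $\epsilon$ and with $Y_n+\epsilon^2$ in place of $Y_n$. All the upper bounds apply to that sequence, for which $L\le\log(1+\mathbb Eg^2/\epsilon^2)$.

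## 7 Concluding Remark

We determined how far temporal dependence alone can raise the variance of an adaptive update. The bounded variance found in [3] survives every stationary dependence exactly when the squared gradient has a finite arithmetic mean and a positive geometric mean. Otherwise the worst-case variance of Adam has an early peak that grows without bound as $\beta\to1$.

*Implications.* **Warmup.** Corollary 2 identifies $(1+\kappa_tL_t)^{-1/2}$ as the learning-rate factor needed, up to constants, to keep the mean squared step of order one under every stationary dependence. Stationarity is a modelling assumption, and we do not claim that this mechanism explains warmup in any particular network. **Exact constants.** We do not know whether $V_t\le1+L$ always holds. For reversible chains the constant is exact in the averaged form (6), but at a single step it is only located between $1/\sqrt\pi$ and $1$.
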